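\documentclass[leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\def\P{\mathbf{P}}
\def\Q{\mathcal{Q}}
\def\B{\mathbb{B}}

\begin{document}

\title{A realization theorem for selectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A selector is a continuous function on $\mathbb{R}^n$ which always returns one of its arguments. Its action on independent samples is governed by its Sperner polynomial, the reliability polynomial of a monotone system. We determine which polynomials arise when $n$ is unrestricted. Let $g$ be an integer polynomial with $g(0)=0$, $g(1)=1$ and $0<g<1$ in $(0,1)$. Then $g$ is a Sperner polynomial if and only if it belongs to an explicit lexicographic family or, for some constant $C$,
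$$g'(t)\ge J(t,g(t))+\delta^{\,C+\log_2\log_2(1/\delta)}\quad\text{for } 0<t<1,$$
where $\delta=\min(t,1-t)$ and $J$ is an explicit function of Takagi type. The same criterion describes the numerators of Hilbert series of homogeneous ideals in an unrestricted number of variables. For conservative statistics, which need not be continuous, the corresponding condition is just $g'>0$.
\end{abstract}

\maketitle

\section{Introduction}

A \textbf{selector} is a continuous function $H\colon\mathbb{R}^n\to\mathbb{R}$ whose value at each point is one of the coordinates of that point. Durango, Fern\'andez, Fern\'andez and Gonz\'alez \cite{DFFG} proved that selectors correspond, by restriction to $\{0,1\}^n$, to the nonconstant monotone Boolean functions. They derived their limit theorem from the \textbf{Sperner polynomial} of $H$: the probability $g(t)$ that $H=1$ when the coordinates are independent Bernoulli variables of mean $t$. For independent copies $X_i$ of any random variable $X$,
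$$
\P\big(H(X_1,\dots,X_n)>x\big)=g\big(\P(X>x)\big).
$$
These polynomials are also known as reliability polynomials of coherent systems \cite{MS,BES} and as threshold curves of monotone properties \cite{KK}. They include the renormalization maps of percolation on hierarchical lattices \cite{ABMT}.

In Section 5 of \cite{DFFG} it is asked which polynomials are Sperner polynomials. When the dimension $n$ is prescribed, the Kruskal--Katona theorem gives an answer; see \cite{DD}. But a polynomial comes with no dimension, and its degree is only a lower bound for $n$. What is known independently of $n$ is a series of \textit{necessary} conditions. The first is the inequality $t(1-t)g'\ge g(1-g)$ of Moore and Shannon \cite{MS}, on which the limit theorem of \cite{DFFG} rests. The strongest is the edge-isoperimetric inequality of Ellis, Keller and Lifshitz \cite{EKL}, which by Russo's formula may be written as
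\begin{equation}\label{EKL}
g'(t)\ge J(t,g(t)).
\end{equation}
Here $J(t,\cdot)$ is, for $0<t<1$, the unique bounded function on $[0,1]$ such that
\begin{equation}\label{defJ}
J(t,tv)=v+tJ(t,v),\qquad J\big(t,t+(1-t)v\big)=1-v+(1-t)J(t,v).
\end{equation}
Equality holds in \eqref{EKL} for the \textbf{lexicographic polynomials}, which are those obtained from $t$ by finitely many operations $f\mapsto tf$ and $f\mapsto t+(1-t)f$.

Our main result is a converse. Let $\Q$ be the set of polynomials $g\in\mathbb{Z}[t]$ with $g(0)=0$, $g(1)=1$ and $0<g<1$ in $(0,1)$. It contains all Sperner polynomials.

\begin{theorem*}
A polynomial $g\in\Q$ is the Sperner polynomial of a selector, of some dimension, if and only if $g$ is lexicographic or there is a constant $C$ such that
\begin{equation}\label{main}
g'(t)\ge J(t,g(t))+\delta^{\,C+\log_2\log_2(1/\delta)}\quad\text{for all } t\in(0,1),
\end{equation}
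where $\delta=\min(t,1-t)$.
\end{theorem*}

This is part of Theorem \ref{thm:main}. That theorem also gives an equivalent test, made of a finite computation at each endpoint and of the strict form of \eqref{EKL} on an explicit compact interval. The coefficient $1$ of the iterated logarithm cannot be lowered for any nonlexicographic Sperner polynomial. We do not know whether, for $g\in\Q$, strict inequality in \eqref{EKL} already implies \eqref{main}.

Two consequences follow. Sperner polynomials are flexible: if $g$ is a nonlexicographic one and $p$ is \textit{any} integer polynomial, then $g+t^N(1-t)^Np$ is a Sperner polynomial for all large $N$. And the theorem describes the numerators of Hilbert series of homogeneous ideals, which gives a form of Macaulay's theorem with no reference to the number of variables.

Without monotonicity the realization problem is much simpler. Every $g\in\Q$ is the probability of some subset of a Boolean cube, by a classical positivity theorem; see \cite{DMY}. In between lie the conservative statistics of \cite{DFFG}. We show that for them the condition is $g'>0$ in $(0,1)$, which refutes a dichotomy suggested at the end of Section 4 of \cite{DFFG}.

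\medskip
Here is the plan. Section \ref{sec:zermelo} shows in an example where the iterated logarithm comes from, and Section \ref{sec:conservative} deals with conservative statistics. Section \ref{sec:lex} introduces the lexicographic selectors and the function $J$. The main difficulty lies at $t=0$ and $t=1$, where \eqref{EKL} is tight to all orders. The expansions which handle it are studied in Section \ref{sec:hamilton} and applied to shadows in Section \ref{sec:shadows}. The main theorem is assembled in Section \ref{sec:main}, and Section \ref{sec:hilbert} turns to Hilbert series.

\subsection{Notation and preliminaries}

\subsubsection*{Bernstein coefficients}
For a power series $f=\sum f_it^i$ and $0\le k\le n$, put
$$
b^n_k(f)=\sum_{i=0}^k f_i\binom{n-i}{k-i},\qquad \beta^n_k(f)=b^n_k(f)\Big/\binom nk .
$$
If $f$ is a polynomial of degree at most $n$, then $f=\sum_k b^n_k(f)\,t^k(1-t)^{n-k}$. One checks on monomials that
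\begin{gather}
\label{B1} b^n_k(tf)=b^{n-1}_{k-1}(f)\quad(k\ge1),\qquad b^n_k\big((1-t)f\big)=b^{n-1}_k(f)\quad(k<n),\\
\label{B2} n\big(\beta^n_{k+1}(f)-\beta^n_k(f)\big)=\beta^{n-1}_k(f')\quad (k<n),\qquad 0\le\beta^n_k(t^i)\le(k/n)^i .
\end{gather}
For a polynomial $f$, we have $\beta^n_k(f)-f(k/n)\to0$ uniformly in $k$ as $n\to\infty$. Removing the factors $t$ and $1-t$ gives the classical \textit{positivity theorem}: if $f>0$ in $(0,1)$, then all the $b^n_k(f)$ are nonnegative for large $n$.

\subsubsection*{The Boolean cube}
Points of $\B^n=\{0,1\}^n$ are regarded as subsets of $\{1,\dots,n\}$, and \textit{level} $k$ consists of the sets of size $k$. An \textit{upset} is a family closed under taking supersets. Thus $g\in\Q$ is a Sperner polynomial of dimension $n$ when $\deg g\le n$ and some upset of $\B^n$ has $b^n_k(g)$ sets in level $k$, for every $k$. The same then holds in every larger dimension. The \textit{dual} $g^*(t)=1-g(1-t)$ is again a Sperner polynomial; it is the \textit{module} of the selector in the terminology of \cite{DFFG}.

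\subsubsection*{Shadows}
We say that $x$ \textit{precedes} $y$ if $x_i=1$ at the first coordinate $i$ where they differ. Initial segments of $\B^n$ in this order are upsets. The \textit{shadow} in level $l>k$ of a family in level $k$ consists of the $l$-sets which contain one of its members. The shadow of an initial segment of level $k$ is an initial segment of level $l$. The Kruskal--Katona theorem \cite{Kr,Ka} states that, among the families of given size in level $k$, the initial segment has the smallest shadow in each level $l>k$.

\section{Expanding Zermelo's polynomial}\label{sec:zermelo}

This section is only motivation. The selector $\max(\min(x_1,x_2),\min(x_3,x_4))$ of the game in \cite{DFFG} has Sperner polynomial $g=2t^2-t^4$. Let us try to write $g$ as a lexicographic polynomial, looking only at $t=0$. When the linear term is absent we undo the operation $f\mapsto tf$, and when it is present we undo $f\mapsto t+(1-t)f$. After the successive divisions by $t$ we are left with
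$$
2t-t^3,\quad \frac{t}{1-t},\quad \frac{t}{(1-t)^2},\quad 2t+5t^2+\cdots,\quad 6t+21t^2+\cdots,\quad 36t+246t^2+\cdots,
$$
and the process never stops. The accumulated numbers of operations of the second kind are
$$
0,\ 2,\ 3,\ 4,\ 6,\ 12,\ 48,\ 924,\ \dots
$$
From the third term on, these are the Hamilton numbers of Sylvester and Hammond \cite{SH}, plus one. Ananyan and Hochster \cite{AH} found this connection when approximating the ideal $(x_1^2,x_2^2)$ by lexicographic ideals.

So lexicographic polynomials imitate $g$ to every order at $t=0$, and no power of $t$ can serve as a margin in \eqref{EKL}. However, imitation to order $j$ costs a number of variables which is doubly exponential in $j$, and it breaks down when that number reaches about $1/t$. This happens for $j\approx\log_2\log_2(1/t)$.

\section{Conservative statistics}\label{sec:conservative}

Following \cite{DFFG}, a Borel function $H\colon\mathbb{R}^n\to\mathbb{R}$ is a \textbf{conservative statistic} with module $h$ if $\P(H(X_1,\dots,X_n)\le x)=h(\P(X\le x))$ for every $x$ and every random variable $X$. It is shown there that the continuous ones are the selectors, and that $h$ is always an integer polynomial of degree at most $n$ with $h(0)=0$ and $h(1)=1$. The increments of the numbers $\beta_k$ below play the role of Samaniego's signature \cite{Sa}.

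\begin{theorem}\label{thm:conservative}
An integer polynomial $h$ of degree at most $n$ is the module of a conservative statistic of dimension $n$ if and only if the numbers $\beta_k=\beta^n_k(h)$ satisfy $0=\beta_0\le\beta_1\le\dots\le\beta_n=1$. Consequently, the modules of conservative statistics are exactly the $h\in\Q$ with $h'>0$ in $(0,1)$.
\end{theorem}

\begin{proof}
Let $H$ have module $h$, and let $X$ take the values $1,\dots,n$ with probabilities $q_1,\dots,q_n$. For $1\le k\le n$,
$$
\sum_{x\in\{1,\dots,n\}^n:\,H(x)\le k}q_{x_1}\cdots q_{x_n}=\sum_{i=0}^n b^n_i(h)\,(q_1+\dots+q_k)^i(q_{k+1}+\dots+q_n)^{n-i}.
$$
Both sides are homogeneous of degree $n$, so this is an identity of polynomials. The coefficient of $q_1\cdots q_n$ shows that $n!\,\beta_k$ is the number of permutations $x$ with $H(x)\le k$. Hence $\beta_k$ is nondecreasing.

For the converse, consider a multiset of values $y_1<\dots<y_l$ with multiplicities $m_1,\dots,m_l$ adding up to $n$. It has $M=n!/(m_1!\cdots m_l!)$ arrangements. If $k_i=m_1+\dots+m_i$, then $\binom n{k_i}$ divides $M$, so $M\beta_{k_i}$ is an integer. Let $H$ be equal to $y_i$ on $M(\beta_{k_i}-\beta_{k_{i-1}})$ of the arrangements, by a rule which depends only on $(m_1,\dots,m_l)$. This defines a Borel function. Given the multiset of a sample, all its arrangements are equally likely. So the conditional probability of $H\le x$ is $\beta_k$, where $k$ is the number of sample values not exceeding $x$. As $k$ is binomial, the module of $H$ is $h$.

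The last assertion follows from \eqref{B2} and the positivity theorem applied to $h'$.
\end{proof}

\begin{example}
For $h=2t-3t^2+2t^3$ and $n=4$, the $\beta_k$ are $0,\frac12,\frac12,\frac12,1$. Since $h(t)-t=t(1-t)(1-2t)$, the fixed point $1/2$ is attracting. For bounded $X$, the iterates of the statistic converge to the law with mass $1/2$ at each end of the support. Thus $h$ is neither the identity nor the module of a selector, which were the two possibilities suggested in \cite{DFFG}.
\end{example}

\section{Lexicographic selectors}\label{sec:lex}

\subsection{The lexicographic curves}
For a word $w\in\{0,1\}^n$, let $L_w$ be the family of points of $\B^n$ which precede $(1-w_1,\dots,1-w_n)$. Every proper initial segment of $\B^n$ has this form. It is the disjoint union of the subcubes
\begin{equation}\label{cubes}
C_i=\{x:\ x_i=1,\ \text{and } x_l=1-w_l \text{ for } l<i\},\qquad\text{for those $i$ with } w_i=1 .
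\end{equation}
The probability of $L_w$ is a polynomial $P_w(t)$, with $P_{0w}=tP_w$ and $P_{1w}=t+(1-t)P_w$. The nonzero $P_w$ are the lexicographic polynomials. Their selectors are nested maxima and minima, such as $\min(x_1,\max(x_2,\min(x_3,x_4)))$.

For an infinite word $u$, let $S_u$ be the limit of $P_w$ along the prefixes $w$ of $u$. The cube $C_i$ contributes a term $t^p(1-t)^q$ with $p+q=i$, so the convergence is geometric, uniformly in $u$, on compact subsets of the complex region $\{|t|<1,\ |1-t|<1\}$. In particular $S_u$ is analytic in $(0,1)$. Also $S_u(1/2)=\sum u_i2^{-i}$.

For fixed $t$, the maps $v\mapsto tv$ and $v\mapsto t+(1-t)v$ send $[0,1]$ onto $[0,t]$ and $[t,1]$. So each $v\in[0,1]$ is of the form $S_u(t)$. The word $u$ is unique except for the pairs $w0111\ldots$ and $w1000\ldots$, which define the same function. Hence \textit{exactly one curve $S_u$ passes through each point $(t,v)$}, and we let $J(t,v)$ be its slope there.

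The function $J$ is continuous on $(0,1)\times[0,1]$, because the space of words is compact. It satisfies \eqref{defJ}, and iterating \eqref{defJ} shows that $J\ge0$ and that there is no other bounded solution. For fixed $t$, the map $u\mapsto S_u(t)$ is Lebesgue's singular function, and $J(1/2,\cdot)$ is twice the Takagi function \cite{HY}.

At the points where $0\le f(t)\le1$, define the \textit{deficit} of a function $f$ as
$$
Df(t)=f'(t)-J(t,f(t)).
$$
It is the derivative at $t$ of $f-S_u$, where $S_u$ is the curve through $(t,f(t))$. Exchanging the letters of $u$ turns $S_u$ into its dual. If $w$ has $a$ zeros and $b$ ones, then $S_{wu}=P_w+t^a(1-t)^bS_u$. These two facts give
\begin{gather}
\label{dual} Dg^*(t)=Dg(1-t),\\
\label{cov} Dg(t)=t^a(1-t)^b\,Df(t)\quad\text{if } g=P_w+t^a(1-t)^bf \text{ and } 0\le f(t)\le1 .
\end{gather}

\subsection{Crossings}
The comparison with lexicographic families through the Kruskal--Katona theorem is the method of \cite{EKL}. We need it with strict inequality, and we include the proofs.

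\begin{lemma}\label{lem:crossing}
Let $g$ be a Sperner polynomial of dimension $m$, let $w\in\{0,1\}^m$, and put $d_k=b^m_k(g-P_w)$. If $d_k>0$, then $d_l\ge0$ for every $l>k$.
\end{lemma}

\begin{proof}
Let $x$ be the first $k$-set outside $L_w$, and let $I$ be the initial segment of level $k$ which ends at $x$. Then $|I|\le b^m_k(g)$. Any $l$-set $y\in L_w$ precedes $x$, so the set of the $k$ smallest elements of $y$ equals $x$ or precedes it. Hence the shadow of $I$ contains level $l$ of $L_w$. By the Kruskal--Katona theorem, this shadow has at most $b^m_l(g)$ members.
\end{proof}

\begin{lemma}\label{lem:strict}
If $g$ is a nonlexicographic Sperner polynomial, then $Dg>0$ in $(0,1)$.
\end{lemma}

\begin{proof}
Fix $t_0$, let $S_u$ pass through $(t_0,g(t_0))$, and let $w$ be the prefix of $u$ of a large length $m$. Write
$$
F_m=g-P_w=\sum_k d_k\,t^k(1-t)^{m-k},\qquad M_m=\sum_k|d_k|\,t^k(1-t)^{m-k}.
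$$
By Lemma \ref{lem:crossing}, there is $\kappa\in\{-\frac12,\frac12,\dots,m+\frac12\}$ with $(k-\kappa)d_k\ge0$ for all $k$. Therefore
$$
t(1-t)F_m'+(mt-\kappa)F_m=\sum_k(k-\kappa)\,d_k\,t^k(1-t)^{m-k}\ge\tfrac12M_m .
$$
With $\theta=\max(t_0,1-t_0)$, we have $F_m(t_0)=O(\theta^m)$ and $F_m'(t_0)=Dg(t_0)+O(m\theta^m)$. Letting $m\to\infty$ gives $Dg(t_0)\ge0$.

If $Dg(t_0)=0$, then $M_m(t_0)=O(m\theta^m)$. For $t$ close to $t_0$ we get
$$
|F_m(t)|\le M_m(t_0)\,\max\Big(\frac t{t_0},\frac{1-t}{1-t_0}\Big)^m\longrightarrow0 .
$$
So $g=S_u$ near $t_0$, and hence in $(0,1)$. Then $\sum u_i2^{-i}=g(1/2)$ is a dyadic rational, and $g$ is lexicographic.
\end{proof}

The next lemma says that, above the diagonal and for small $t$, lexicographic curves grow more slowly than parabolas.

\begin{lemma}\label{lem:parabola}
{\rm a)} If $t\le1/3$ and $t\le v\le1$, then $tJ(t,v)\le2v-t/4$.

{\rm b)} If $w\in\{0,1\}^n$ starts with $1$ and $k+1\le n/3$, then
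$$(k-1)\,\beta^n_{k+1}(P_w)\le(k+1)\,\beta^n_k(P_w).$$
\end{lemma}

\begin{proof}
a) Write $v=S_u(t)$ with $u_1=1$. Let $p_i$ be the number of ones prescribed in the cube $C_i$ of \eqref{cubes}, and let $\mu_i(t)$ be its probability. Then $t\mu_i'\le p_i\mu_i$, and $p_1=1$, $\mu_1=t$. The cubes with $p_i=p$ are disjoint, and all of them have ones at the positions of the first $p-1$ zeros of $u$. So their total probability is at most $t^{p-1}$, and
$$
tS_u'-2S_u\le\sum_i(p_i-2)\mu_i\le-t+\sum_{p\ge3}(p-2)t^{p-1}=-t+\frac{t^2}{(1-t)^2}\le-\frac t4 .
$$

b) Let $\nu_i$ and $\mu_i$ now be the proportions of the levels $k$ and $k+1$ occupied by $C_i$. Deleting a random element from a random $(k+1)$-set shows that $(k+1)\nu_i\ge(k+1-p_i)\mu_i$. Hence
$$
(k-1)\,\beta^n_{k+1}(P_w)-(k+1)\,\beta^n_k(P_w)\le\sum_i(p_i-2)\mu_i .
$$
This sum is negative by the estimate of part a), with $(k+1)/n$ in place of $t$.
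\end{proof}

\section{Hamilton expansions}\label{sec:hamilton}

We now formalize the process of Section \ref{sec:zermelo}. For an integer power series $r=ct+\sum_{i\ge2}\gamma_it^i$, define its \textit{successor} $r^+$ by
\begin{equation}\label{succ}
1-r=(1-t)^c\,(1-t\,r^+).
\end{equation}
This is again an integer power series without constant term, and its linear coefficient is
\begin{equation}\label{cplus}
c^+=\binom c2+\gamma_2 .
\end{equation}
If $c\ge0$, then $r$ is obtained from $tr^+$ by applying $c$ times the operation $f\mapsto t+(1-t)f$.

The \textbf{remainders} of $g\in\Q$ are $r_0=g$ and $r_{j+1}=r_j^+$. They are rational functions with no finite pole other than $t=1$. Put $c_j=r_j'(0)$ and $a_j=c_0+\dots+c_{j-1}$. By induction from \eqref{succ},
\begin{equation}\label{hammond}
1-g=\sum_{i<j}t^i(1-t)^{a_{i+1}+1}+t^j(1-t)^{a_j}(1-r_j).
\end{equation}
If $c_0,\dots,c_{j-1}\ge0$, the word $w(j)=1^{c_0}0\,1^{c_1}0\cdots1^{c_{j-1}}0$ has $j$ zeros and $a_j$ ones, and
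\begin{equation}\label{gw}
g=P_{w(j)}+t^j(1-t)^{a_j}r_j .
\end{equation}

\begin{lemma}\label{lem:valid}
If $g\in\Q$ and $Dg>0$ in $(0,1)$, then $c_j\ge0$ and $r_j>0$ in $(0,1)$ for every $j$.
\end{lemma}

\begin{proof}
For any word $w$, the derivative of $g-P_w$ is positive at each of its zeros in $(0,1)$. So once $g-P_w$ is positive, it stays positive.

Assume that $c_0,\dots,c_{j-1}\ge0$. We have $r_j\ne0$, since otherwise $Dg$ would vanish. Suppose that $r_j<0$ near $0$, and fix $t_1$ with $g(t_1)<P_{w(j)}(t_1)$. As $g>0$, the word $w(j)$ contains a one. Write $w(j)=v10\cdots0$, where $v$ has $a<j$ zeros and $b$ ones. For every $M$,
$$
g-P_{v01^M}=\big(g-P_{w(j)}\big)+t^{a+1}(1-t)^{b+M}.
$$
This is positive near $0$, because $g-P_{w(j)}=O(t^{j+1})$. But it is negative at $t_1$ for large $M$, a contradiction. So $r_j>0$ near $0$. It follows that $c_j\ge0$ and, by \eqref{gw}, that $r_j>0$ in $(0,1)$.
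\end{proof}

\subsection{The deficit of a Sperner polynomial}

\begin{lemma}\label{lem:necessity}
Every nonlexicographic Sperner polynomial $g$ satisfies \eqref{main} for some $C$.
\end{lemma}

\begin{proof}
The deficit is continuous, and it is positive by Lemma \ref{lem:strict}. In view of \eqref{dual}, it is enough to consider small $t$.

Let $g$ have dimension $n$, and let $j\ge n$. By \eqref{gw} and Lemma \ref{lem:valid}, the coefficients $d_k$ of $g-P_{w(j)}$ in dimension $j+a_j$ vanish for $k\le j$, and the first nonzero one is positive. By Lemma \ref{lem:crossing} they are all nonnegative, and
\begin{equation}\label{positive}
r_j=\sum_{k>j}d_k\Big(\frac t{1-t}\Big)^{k-j}.
\end{equation}
So $r_j$ has nonnegative Taylor coefficients, and \eqref{cplus} gives $c_{j+1}\ge c_j(c_j+1)/2$.

If $c_j=0$, then $r_{j+1}=r_j/t$, so $c_j\ge1$ for some $j\ge n$. If $c_j=1$, then $r_j$ dominates $t/(1-t)$ coefficientwise. Hence $r_{j+1}=(r_j-t)/(t(1-t))$ dominates $t/(1-t)^2$, and $c_{j+2}\ge2$. From then on the growth is doubly exponential:
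\begin{equation}\label{growth}
\log_2\log_2c_j\ge j-O(1)\quad\text{as } j\to\infty .
\end{equation}

Now let $t\le1/3$ be so small that $r_n(t)\le1$. Since $r_i(t)\ge c_it$ for $i\ge n$, there is a first $j\ge n$ with $r_{j+1}(t)>1$, and $c_i\le1/t$ for $n\le i\le j$. Therefore
$$
j\le\log_2\log_2(1/t)+O(1),\qquad a_{j+1}\le a_n+(j+1)/t .
$$
The function $f=tr_{j+1}$ satisfies $t<f(t)\le1$, the upper bound coming from \eqref{succ}. It has nonnegative coefficients and a double zero at $0$, so $tf'\ge2f$. Lemma \ref{lem:parabola}a gives $Df(t)\ge1/4$. By \eqref{cov}, applied to the word $w(j)1^{c_j}$,
$$
Dg(t)\ge\tfrac14\,t^j(1-t)^{a_{j+1}}\ge\tfrac14\,t^je^{-2a_n-2(j+1)} .
$$
As $e^{2j}$ is at most a power of $\log(1/t)$, this exceeds $t^{j+1}$ for small $t$.
\end{proof}

\subsection{Dominant remainders}
Call an integer series $r=ct+\sum_{i\ge2}\gamma_it^i$ \textbf{dominant} if
$$
c\ge10^6\qquad\text{and}\qquad|\gamma_i|\le(c/100)^i\quad\text{for all } i\ge2 .
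$$
For a remainder, $\gamma_i$ is eventually a polynomial in $i$, so only finitely many of these inequalities need checking. We say that $g\in\Q$ is \textbf{regular with constant $c$} if, for some $j$, the numbers $c_0,\dots,c_{j-1}$ are nonnegative, $r_j$ is dominant and $c_j=c$.

\begin{lemma}\label{lem:regular}
If $g\in\Q$ satisfies \eqref{main}, then $g$ is regular. Moreover, $j$ can be chosen so that $r_j$ satisfies the stronger bounds $|\gamma_i|\le(c_j/200)^i$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:valid} applies, so all the $c_j$ are nonnegative. Put $A_j=a_j+2$.

\textit{Step 1: the $A_j$ grow fast.} On the circle $|z|=1/A_j$ we have $|1-z|^{\pm m}\le e$ for $0\le m\le a_j+1$. So \eqref{hammond} gives $|r_j(z)|\le KA_j^j$ there, with $K$ depending only on $g$. By Cauchy's estimate, $|r_j'|\le2KA_j^{j+1}$ on $[0,1/(2A_j)]$. At the point $t_j=A_j^{-2j}$ we thus have $0<r_j(t_j)\le1$ and $r_j'(t_j)\le1/t_j$, once $j$ is large. By \eqref{cov}, and since $J\ge0$,
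\begin{equation}\label{upper}
Dg(t_j)\le t_j^{\,j-1}.
\end{equation}
Comparing with \eqref{main}, we obtain $j-1\le C+\log_2(2j\log_2A_j)$. In particular $\theta^{-j}\log A_j\to\infty$, where $\theta=7/4$.

\textit{Step 2: the coefficients at a record.} By Step 1, there are arbitrarily large $j$ such that the sequence $\theta^{-i}\log A_i$ sets a record at $i=j+1$. Take such a $j>\deg g$, and write $A=A_{j+1}$ and $Y=A^{1/\theta}$. Then
$$
A_{j+1-l}\le A^{\theta^{-l}}\quad\text{for } 1\le l\le j .
$$
The series $(1-t)^{a_j}(r_j-1)$ has constant term $-1$. By \eqref{hammond}, its coefficient of $t^m$ is
$$
\sum_{l=1}^j(-1)^{m+l}\binom{a_{j+1-l}+1}{m+l}.
$$
For $m\ge1$ we have $m+l\le(m+1)\theta^{l-1}$, so the $l$-th term is at most $Y^{m+1}/(l+1)!$ in absolute value. Hence the coefficient of $t^m$ is bounded by $Y^{m+1}$ for every $m\ge0$. The coefficient of $t^m$ in $(1-t)^{-a_j}$ is at most $Y^m$. Multiplying the two series, we find for $i\ge2$ that
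$$
|\gamma_i|\le(i+1)Y^{i+1}\le(2Y^{3/2})^i=(2A^{6/7})^i .
$$
On the other hand $c_j=A-A_j\ge A-A^{4/7}$. Since $A$ can be taken arbitrarily large, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:dominant}
Let $r=ct+\cdots$ be dominant, and put $\varphi=r^+/t$.

{\rm a)} The successor $r^+$ is dominant, and $0.49\,c^2\le c^+\le c^2$.

{\rm b)} If $N\ge1$ and $0\le i\le3N/c$, then $\beta^N_i(\varphi')>0$.
\end{lemma}

\begin{proof}
a) The bounds for $c^+$ follow from \eqref{cplus}. On the circle $|z|=1/c$ we have $|r-1|\le2.01$ and $|1-z|^{-c}\le2.72$, so $|zr^+(z)|\le7$. The coefficient of $t^i$ in $r^+$ is then bounded by $7c^{i+1}$. For $i\ge2$ and $c\ge10^6$, this is less than $(0.0049\,c^2)^i$.

b) By \eqref{succ},
$$
t^2\varphi=\big[1+(ct-1)(1-t)^{-c}\big]+(1-t)^{-c}\sum_{m\ge2}\gamma_mt^m .
$$
The bracket vanishes at $0$ and has derivative $c(c-1)t(1-t)^{-c-1}$. So it contributes to $\varphi'$ a series with nonnegative coefficients and constant term $(c^3-c)/3$. The contribution of the other summand is majorized coefficientwise by $\psi'$, where
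$$
\psi=(c/100)^2(1-t)^{-c}(1-ct/100)^{-1}.
$$
Since $(1-3/c)^{-c}\le21$, we have $\psi'(3/c)\le c^3/100$. By \eqref{B2}, $\beta^N_i(\varphi')\ge(c^3-c)/3-c^3/100>0$.
\end{proof}

\section{Shadows}\label{sec:shadows}

Let $f$ be an integer power series and $0\le k<n$. We call the triple $(f,n,k)$ \textbf{admissible} if $0\le b^n_k(f)\le\binom nk$ and the initial segment of size $b^n_k(f)$ of level $k$ has a shadow of at most $b^n_{k+1}(f)$ sets in level $k+1$.

In each level, the sets which contain the element $1$ come first. Together with \eqref{B1}, this yields two rules, valid for $k\ge1$:
\begin{align}
\label{R0}(f,n-1,k-1)\text{ admissible}\ &\Longrightarrow\ (tf,n,k)\text{ admissible},\\
\label{R1}(f,n-1,k)\text{ admissible}\ &\Longrightarrow\ (t+(1-t)f,n,k)\text{ admissible}.
\end{align}
In \eqref{R0}, the new segment and its shadow are obtained by adjoining the element $1$ to each set. In \eqref{R1}, they are obtained by adding all the sets of the respective level which contain $1$.

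\subsection{Low levels}

\begin{lemma}\label{lem:local}
Let $r=ct+\cdots$ be dominant and $0\le k<n$. If $ck\le n$ and $\beta^n_k(r)\le1$, then $(r,n,k)$ is admissible.
\end{lemma}

\begin{proof}
We use induction on $k$, for all dominant series at once. For $k=0$ the segment is empty and $b^n_1(r)=c\ge0$. For $k=1$ the segment consists of $c$ singletons. Its shadow has $c(n-1)-\binom c2$ sets, while $b^n_2(r)=c(n-1)+\gamma_2$. The difference is $c^+>0$.

Let $k\ge2$, and put $m=n-c$ and $f=tr^+=t^2\varphi$. Then $m\ge n/2\ge ck/2$, so
$$
(k+1)/m\le3/c .
$$
By \eqref{R1}, it is enough to prove that $(f,m,k)$ is admissible. From \eqref{succ} and \eqref{B1} we get $b^m_k(1-f)=b^n_k(1-r)\ge0$, that is, $\beta^m_k(f)\le1$.

By Lemma \ref{lem:dominant}b and \eqref{B2}, the numbers $\beta^{m-2}_i(\varphi)$ increase for $0\le i\le k-1$, starting from $\varphi(0)=c^+$. Since $\beta^m_k(f)=\frac{k(k-1)}{m(m-1)}\beta^{m-2}_{k-2}(\varphi)$, this gives
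\begin{equation}\label{two}
\frac mk\,\beta^m_k(f)=\beta^{m-1}_{k-1}(r^+)\ge\frac{c^+(k-1)}{m-1},\qquad\quad \beta^m_{k+1}(f)\ge\frac{k+1}{k-1}\,\beta^m_k(f).
\end{equation}

Suppose first that $\beta^{m-1}_{k-1}(r^+)\le1$. Then $c^+(k-1)\le m-1$ by \eqref{two}, and $r^+$ is dominant. The induction hypothesis applies to $(r^+,m-1,k-1)$, and we conclude with \eqref{R0}.

Otherwise $\beta^m_k(f)>k/m$, and the initial segment of size $b^m_k(f)$ extends beyond the sets which contain $1$. It is then level $k$ of an upset $L_w$ with $w_1=1$, and its shadow lies in $L_w$. By Lemma \ref{lem:parabola}b and \eqref{two},
\[
\beta^m_{k+1}(P_w)\le\frac{k+1}{k-1}\,\beta^m_k(f)\le\beta^m_{k+1}(f).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:low}
If $g\in\Q$ is regular with constant $c$ and $n$ is large, then $(g,n,k)$ is admissible for all $k\le n/(3c)$.
\end{corollary}

\begin{proof}
Let $r_j$ be the dominant remainder. Suppose that $k\ge j$, and put $n'=n-j-a_j$ and $k'=k-j$. For large $n$ we have $k'/n'\le1/(2c)$, so $\beta^{n'}_{k'}(r_j)\le\frac12+\sum_{i\ge2}200^{-i}<1$ by \eqref{B2}. By Lemma \ref{lem:local}, $(r_j,n',k')$ is admissible. Now apply \eqref{R0} and \eqref{R1} along the word $w(j)$, from right to left.

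If $k<j$, start instead from $(r_k,n-k-a_k,0)$, which is admissible because $c_k\ge0$, and use the word $w(k)$.
\end{proof}

\subsection{Intermediate levels}

\begin{lemma}\label{lem:bulk}
Let $g\in\Q$ satisfy $Dg>0$ on a compact interval $T\subset(0,1)$. If $n$ is large, then $(g,n,k)$ is admissible whenever $k/n\in T$.
\end{lemma}

\begin{proof}
By the positivity theorem, $0\le b^n_k(g)\le\binom nk$ for large $n$. If the lemma fails, there is a sequence of pairs $(n,k)$, with $n\to\infty$ and $k/n\to t\in T$, and of words $w\in\{0,1\}^n$ such that
\begin{equation}\label{fail}
\beta^n_k(P_w)=\beta^n_k(g),\qquad\beta^n_{k+1}(P_w)>\beta^n_{k+1}(g).
\end{equation}
By \eqref{B2}, it follows that $\beta^{n-1}_k(P_w')>\beta^{n-1}_k(g')$. We may assume that the words converge, letter by letter, to an infinite word $u$.

Choose $\varepsilon>0$ with $2\varepsilon<t<1-2\varepsilon$. For $p+q=i\le n$, the number $\beta^n_k(t^p(1-t)^q)$ is the probability that a random $k$-set shows a given pattern in its first $i$ coordinates. For large $n$, each of the first $\lceil\varepsilon n\rceil$ coordinates takes a given value with conditional probability at most $1-\varepsilon$. So this number is at most $(1-\varepsilon)^{\varepsilon i}$. The same bound holds in dimension $n-1$.

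Hence the cube $C_i$ contributes at most $(1-\varepsilon)^{\varepsilon i}$ to $\beta^n_k(P_w)$, and at most $i(1-\varepsilon)^{\varepsilon(i-1)}$, in absolute value, to $\beta^{n-1}_k(P_w')$. By dominated convergence, these two quantities tend to $S_u(t)$ and $S_u'(t)$. Then \eqref{fail} gives $S_u(t)=g(t)$ and $S_u'(t)\ge g'(t)$, which contradicts $Dg(t)>0$.
\end{proof}

\section{A realization theorem for selectors}\label{sec:main}

Lexicographic polynomials are Sperner polynomials by construction. The remaining ones are described as follows.

\begin{theorem}\label{thm:main}
For a nonlexicographic $g\in\Q$, the following conditions are equivalent.
\begin{itemize}
\item[\rm i)] $g$ is the Sperner polynomial of a selector.
\item[\rm ii)] $g$ satisfies \eqref{main} for some constant $C$.
\item[\rm iii)] $g$ and $g^*$ are regular, with some constants $c$ and $c^*$, and
$$
g'(t)>J(t,g(t))\quad\text{for }\ \frac1{3c}\le t\le1-\frac1{3c^*}.
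$$
\end{itemize}
\end{theorem}

\begin{proof}
Lemma \ref{lem:necessity} shows that i) implies ii). By \eqref{dual}, condition ii) passes from $g$ to $g^*$, so Lemma \ref{lem:regular} shows that ii) implies iii).

Assume iii), and let $n$ be large. The $b^n_k(g)$ are integers, and they lie between $0$ and $\binom nk$ by the positivity theorem. Let $I_k$ be the initial segment of level $k$ with $b^n_k(g)$ sets. Shadows of initial segments are initial segments, so $(g,n,k)$ is admissible exactly when the shadow of $I_k$ lies in $I_{k+1}$.

Complementation reverses both inclusion and the order of the cube, and $b^n_{n-k}(g^*)=\binom nk-b^n_k(g)$. Hence $(g,n,k)$ is admissible if and only if $(g^*,n,n-k-1)$ is. Corollary \ref{cor:low} therefore covers the levels with $k\le n/(3c)$ and those with $n-k-1\le n/(3c^*)$. Lemma \ref{lem:bulk} covers the others.

So $\mathcal{U}=\bigcup_kI_k$ is an upset, and the selector
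$$
H(x_1,\dots,x_n)=\max_{A\in\mathcal{U}}\,\min_{i\in A}x_i
$$
has Sperner polynomial $g$.
\end{proof}

By duality, the same conditions describe the modules of selectors. In view of Theorem \ref{thm:conservative}, they decide which conservative statistics act on distributions as some selector does.

\begin{corollary}\label{cor:stable}
Let $g$ be a nonlexicographic Sperner polynomial and let $p\in\mathbb{Z}[t]$. Then $g_N=g+t^N(1-t)^Np$ is a Sperner polynomial for all large $N$.
\end{corollary}

\begin{proof}
Since $\min(g,1-g)$ is bounded below by a power of $t(1-t)$, we have $g_N\in\Q$ for large $N$. Choose $j$ as in the second assertion of Lemma \ref{lem:regular}. For large $N$, the perturbation does not change $c_0,\dots,c_j$, and it adds to $r_j$ the function $t^{N-j}(1-t)^{N-a_j}p$. This function tends to $0$ uniformly on the disc $|z|\le1/2$, so for large $N$ its $i$-th coefficient is bounded by $2^i$ for every $i$. Thus the $j$-th remainder of $g_N$ is dominant.

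The same argument applies to the duals. So $g_N$ and $g_N^*$ are regular with constants independent of $N$. On the corresponding compact interval, $Dg_N$ converges uniformly to $Dg>0$. Hence $g_N$ is not lexicographic and satisfies iii).
\end{proof}

The restriction on $g$ cannot be dropped. For $N\ge2$, the polynomial $t+t^N(1-t)^N$ has slope $1$ at both endpoints, and the identity is the only Sperner polynomial with this property; see Section 3 of \cite{DFFG}.

\begin{remark}[The size of the margin]
Let $g$ be a nonlexicographic Sperner polynomial. By Lemma \ref{lem:dominant}a, $\log A_j=O(2^j)$. So the points $t_j$ of \eqref{upper} satisfy $\log_2\log_2(1/t_j)\le j+\log_2j+O(1)$. It follows that \eqref{main} fails, for every $C$, if the iterated logarithm is multiplied by a constant smaller than $1$.

A different question, which we leave open, is whether $Dg>0$ in $(0,1)$ is by itself enough for $g\in\Q$ to be a Sperner polynomial. By Step 2 in the proof of Lemma \ref{lem:regular}, a counterexample or its dual would have $\log A_j=O((7/4)^j)$.
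\end{remark}

\section{Comparison with Macaulay's theorem}\label{sec:hilbert}

Let $R$ be a polynomial ring in $n$ variables over a field, with the standard grading, and let $\mathfrak{a}$ be a homogeneous ideal other than $0$ and $R$. The Hilbert series of $R/\mathfrak{a}$ has the form $K(t)/(1-t)^n$. The \textit{numerator} $K$ records the alternating sums of the graded Betti numbers, and it does not change when variables are added.

Macaulay's theorem \cite{Ma} describes the possible numerators for each fixed $n$. Numerators in an unbounded number of variables were studied, as formal power series, by Snellman \cite{Sn}; see also \cite{AH}. Their link with reliability polynomials is well known \cite{GW}. Through it, Theorem \ref{thm:main} describes them by an inequality on the real interval $(0,1)$.

\begin{corollary}
A polynomial $K$ is the numerator of a nonzero proper homogeneous ideal, in some number of variables, if and only if $g=1-K$ belongs to $\Q$ and either is lexicographic or satisfies \eqref{main} for some $C$.
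\end{corollary}

\begin{proof}
Passing to an initial ideal and then to its polarization preserves the numerator; see \cite{HH}. So it is enough to consider ideals generated by squarefree monomials. These correspond to the upsets $\mathcal{U}$ other than $\emptyset$ and $\B^n$: a monomial lies in the ideal when its support lies in $\mathcal{U}$. Counting monomials by their support, the Hilbert series is
$$
\sum_{A\notin\mathcal{U}}\Big(\frac t{1-t}\Big)^{|A|}=\frac{1-g(t)}{(1-t)^n},
$$
where $g$ is the Sperner polynomial of $\mathcal{U}$. Now apply Theorem \ref{thm:main}.
\end{proof}

\end{document}
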